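# On the Price of Variance Stabilization in Multivariate Convex Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fan and Gijbels (1992) found that stabilizing the variance of a univariate kernel estimator increases its MISE. Nishida and Kanazawa (2011) argued that in several dimensions the loss can be recovered by redistributing the bias among directions. We settle the minimax form of this question, over all estimators, for bounded Lipschitz convex regression functions on a convex body in $\mathbb R^p$. The design density is bounded above and below, and the errors are heteroscedastic with bounded conditional third moments.

For $p\ge2$, we construct an estimator whose finite-sample variance is exactly the same at every point and whose MISE has the minimax order $n^{-4/(p+4)}$. For $p=1$, the best order under stabilization is $n^{-3/4}$, polynomially worse than without it. More generally, we find the stabilized minimax rate for the $L^q$ norm of the pointwise root mean squared error. For $1\le q<\infty$, stabilization preserves the minimax rate if and only if $q\le p$.

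## 1 Introduction

Suppose that we observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair satisfying

$$Y=m(X)+U,\qquad E[U|X]=0,\qquad E[U^2|X]=\sigma^2(X),$$

where $X$ has density $f$ on a convex body $\Omega\subset\mathbb R^p$. The variance of the locally linear estimator with bandwidth matrix $H$ is asymptotically proportional to $\sigma^2(x)/(nf(x)\det H)$, so it changes with $x$. One would like an estimator that is equally variable everywhere, and one would like to know what this costs.

Fan and Gijbels (1992) considered a variance-stabilizing (henceforth VS) bandwidth for $p=1$ and noted that it loses to the MSE minimizing bandwidth. Nishida and Kanazawa (2011) observed that stabilization fixes only $\det H$, so that for $p\ge2$ the shape of $H$ remains available for reducing the bias. Assuming that the second derivatives along the axes share a sign, they gave a condition under which a diagonal VS matrix beats the best scalar bandwidth. Nishida (2017) studied stabilization by weighting.

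These works compare asymptotic expansions for particular families of smoothers at a fixed smooth $m$. They leave open whether an estimator computed from the data can be exactly homoscedastic and still compete with all other estimators.

We answer this question for convex $m$, the coordinate-free form of the common-sign condition. Let $\mathcal C$ be the class of convex, 1-Lipschitz functions on $\Omega$ with $|m|\le1$. Let $\mathcal P$ be the set of laws satisfying **A 1–4** in Appendix 1, and let $\mathcal G\subset\mathcal P$ be the Gaussian submodel **G** defined there. No smoothness of $f$ or $\sigma^2$ is assumed. We use the risks

$$\mathcal R_q(\widehat m)=\Big\|\big(E[\widehat m(\cdot)-m(\cdot)]^2\big)^{1/2}\Big\|_{L^q(\Omega)},\qquad 1\le q\le\infty,$$

so that $\mathcal R_2^2$ is the MISE. Writing $\mathrm{sd}(x)$ for the standard deviation of $\widehat m(x)$, we call $\widehat m$ *$\kappa$-stable* at a given law if

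$$\sup_{x\in\Omega}\mathrm{sd}(x)\le\frac{\kappa}{|\Omega|}\int_\Omega \mathrm{sd}(x)\,dx. \tag{1}$$

Our lower bounds allow any fixed $\kappa\ge1$. Our estimator has $\mathrm{sd}(x)$ exactly constant.

A heuristic shows why the dimension matters. In equation (21) of Nishida and Kanazawa (2011), the second derivatives enter through their geometric mean. If the window may also rotate, the integrated squared bias is governed by $\int(\det\nabla^2m)^{2/p}$. Now $\int\det\nabla^2m$ is the volume of the range of $\nabla m$, which is bounded on $\mathcal C$. This controls the bias integral when $2/p\le1$. Three things are needed to make this a theorem:

- a finite-bandwidth inequality that survives kinks and boundaries;
- a choice of shape from the data that neither inflates the variance nor costs a logarithm;
- exact equalization of a variance that depends on the unknown $m$, $f$ and $\sigma^2$.

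The unconstrained minimax MISE $n^{-4/(p+4)}$ for Gaussian errors follows from Bronshtein (1976) and Yang and Barron (1999). Least squares fails to attain it for $p\ge5$ (Kur, Gao, Guntuboyina and Sen 2020). For those dimensions, Kur and Putterman (2022) attain it up to logarithms in polynomial time. These results do not control the pointwise variance. Low (1995) and Derumigny and Schmidt-Hieber (2023) prove bias–variance inequalities for arbitrary estimators, and our lower bound uses their change-of-expectation method. To our knowledge, neither the stabilized rates below nor their dependence on the dimension were known.

In section 2, we state the main result, prove the lower bounds and study the best window of a given volume. In section 3, we construct the estimator. In section 4, we discuss the scope of the results. Appendix 2 contains an empirical process bound.

Throughout, $B$ is the closed unit ball, $D$ is the diameter of $\Omega$, and $x_0+rB\subset\Omega$ with $r>0$. Constants $c,C>0$ may change from line to line. They depend only on $p$, $q$, $\Omega$ and the bounds in Appendix 1.

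## 2 The price of variance stabilization

Put

$$s=\min\Big\{2,\,1+\frac pq\Big\},\qquad \beta=\frac{s}{2s+p},\qquad \alpha=\min\Big\{\frac{2}{p+4},\,\frac{1+p/q}{p+2}\Big\}.$$

Our main result is the following.

**Proposition 1.** *Let $p\ge1$ and $1\le q\le\infty$, and let $n$ be sufficiently large.*

(i) *There is an estimator $\widehat m$, continuous in $x$ and using no knowledge of the law beyond $\Omega$ and the bounds in* **A 2–4**, *such that*
$$\sup_{\mathcal P}\mathcal R_q(\widehat m)\le Cn^{-\beta}.$$
*Its variance $\mathrm{Var}[\widehat m(x)]$ is the same at all $x\in\Omega$, under every law of $(X,Y)$ for which $X$ has a density.*

(ii) *Every estimator that is $\kappa$-stable at all laws in $\mathcal G$ satisfies*
$$\sup_{\mathcal G}\mathcal R_q\ge c\,\kappa^{-1}n^{-\beta}.$$

(iii) *With infima over all estimators,*
$$cn^{-\alpha}\le\inf\sup_{\mathcal G}\mathcal R_q\le\inf\sup_{\mathcal P}\mathcal R_q\le Cn^{-\alpha}\log n.$$

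(iv) *Every estimator $\sum_iw_i(x)Y_i$ whose weights depend only on $x$ and $X_1,\dots,X_n$ satisfies $\sup_{\mathcal G}\mathcal R_2^2\ge cn^{-3/(p+3)}$.*

**Remark 1.** We have $\beta=\alpha$ when $q\le p$ or $q=\infty$. Exact homoscedasticity then costs at most a constant factor. When $p<q<\infty$,

$$\beta=\frac{p+q}{pq+2p+2q}<\alpha,$$

and even the weak requirement (1) costs a power of $n$.

**Remark 2.** The stabilized minimax MISE has order $n^{-3/4}$ for $p=1$ and $n^{-4/(p+4)}$ for $p\ge2$. Thus, on $\mathcal C$, the objection of Fan and Gijbels applies to every univariate estimator and affects the rate. From $p=2$ on, the loss of rate disappears. By (iv), this cannot be achieved with bandwidths chosen without the responses.

We prove the lower bounds now and the upper bounds in section 3.

**Proof of (ii) and of the lower bound in (iii).** Fix an estimator with $\varrho=\sup_{\mathcal G}\mathcal R_q<\infty$. Suppose that $m,m+\Delta\in\mathcal C$ and $n\|\Delta\|_2^2\le1$. The $\chi^2$ divergence between the two laws of the sample is

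$$\big(E\exp[\Delta^2(X)/\sigma^2(X)]\big)^n-1\le(1+C\|\Delta\|_2^2)^n-1\le C.$$

Hence the Cauchy–Schwarz inequality gives

$$|E_{m+\Delta}\widehat m(x)-E_m\widehat m(x)|\le C\,\mathrm{sd}_m(x). \tag{2}$$

First take $h=n^{-1/(p+4)}$ and at least $ch^{-p}$ disjoint balls $y_i+hB\subset\Omega$. Let $\phi$ be smooth, supported in $B$ and equal to 1 on $B/2$. For suitable small constants $a,a'>0$, all the functions

$$m_\omega(y)=a|y-x_0|^2+a'h^2\sum_i\omega_i\,\phi\Big(\frac{y-y_i}{h}\Big),\qquad\omega_i\in\{0,1\},$$

belong to $\mathcal C$, and (2) applies when one $\omega_i$ is changed. At $x\in y_i+hB/2$, the root mean squared errors under two such neighbours therefore sum to at least $ch^2$. Averaging over $\omega$ and integrating over $x$ gives

$$\varrho\ge c\sup_{\mathcal G}\mathcal R_1\ge cn^{-2/(p+4)}. \tag{3}$$

Next take $a=1/(1+D)$ and $h\le r$. Put $m_0(y)=a|y-x_0|$ and $m_1=\max\{m_0,ah\}$. The segment $m_t=(1-t)m_0+tm_1$ lies in $\mathcal C$, and $\|m_1-m_0\|_2^2\le Ch^{p+2}$. Divide it into $k\le 1+C\sqrt n\,h^{1+p/2}$ equal steps to which (2) applies. For $x\in x_0+hB/2$ we obtain

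$$\frac{ah}{2}\le|\mathrm{bias}_{m_0}(x)|+|\mathrm{bias}_{m_1}(x)|+C\sum_{i=0}^{k-1}\mathrm{sd}_{m_{i/k}}(x). \tag{4}$$

If $h=n^{-1/(p+2)}$, then $k\le C$. Taking $L^q$ norms on $x_0+hB/2$ gives $\varrho\ge ch^{1+p/q}$. With (3), this proves the lower bound in (iii), and also (ii) for $q\le p$.

For $q>p$, take $h=n^{-1/(2s+p)}$, so that $k\le Ch^{-p/q}$. By (1), every standard deviation in (4) is at most $C\kappa\varrho$ at every point. Taking the same norms gives

$$ch^s\le2\varrho+C\kappa\varrho\,kh^{p/q}\le C\kappa\varrho. \qquad\square$$

**Proof of (iv).** The exponent is that of Parhi and Nowak (2023) for a class generated by ridge functions. We give a direct argument for $\mathcal C$.

Let $\psi$ be the $p$-th derivative of a nonzero smooth function supported in $[-1,1]$. For $h\le1$, put

$$g(y)=ah\,\psi\big([\theta\cdot(y-x_0)-t]/h\big),$$

with $\theta$ and $t$ independent and uniform on the unit sphere and on $[-D-1,D+1]$. Splitting $\psi''$ into its positive and negative parts shows that $g$ is a difference of two members of $\mathcal C$ when the constant $a$ is small. By linearity, the MISE at $g$ is at most $4\sup_{\mathcal G}\mathcal R_2^2$.

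On $\Omega$ we have $E[g(y)g(y')]=k(y-y')$, where $k(z)=h^3k_0(z/h)$ and $k_0(z)$ is a positive multiple of the average over $\theta$ of the autocorrelation of $\psi$ at $\theta\cdot z$. The Fourier transform of $k_0$ is a multiple of $|\widehat\psi(|\xi|)|^2|\xi|^{1-p}$, which is square integrable. Hence $k(0)=ch^3$ and $\int k^2\le Ch^{p+6}$.

Let $\sigma_0=\inf\sigma$. Given the design, the MSE at $x$, averaged over $g$, is at least

$$k(0)-2\sum_iw_ik(X_i-x)+\sigma_0^2\sum_iw_i^2\ \ge\ k(0)-\sigma_0^{-2}\sum_ik^2(X_i-x).$$

The expectation is at least $ch^3-Cnh^{p+6}$. Take $h$ to be a small multiple of $n^{-1/(p+3)}$. $\square$

We now ask how small the bias can be made when only the volume of the window is prescribed. A *window* is an ellipsoid $W=z+HB\subset\Omega$ with $H$ nonsingular, and its *size* is $|\det H|^{1/p}$. Fix $m\in\mathcal C$ and $x\in\Omega$. For a probability measure $\mu$ on $\Omega$ with a density and with mean $b$, define

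$$F(\mu)=\int m\,d\mu+2|b-x|-m(x).$$

If $\ell_b$ is an affine function supporting $m$ at $b$, then

$$F(\mu)=\int(m-\ell_b)\,d\mu+\big[m(b)-m(x)+2|b-x|\big]. \tag{5}$$

The integrand is nonnegative and the bracket is at least $|b-x|$. Thus $|b-x|\le F(\mu)\le3D$.

Let $J(W)$ be the value of $F$ at the law of $X$ given $X\in W$. For $0<h\le r$, define

$$j_h(x)=\inf\{J(W):W\text{ has size }h\}.$$

**Proposition 2.** *Under* **A 1**, **A 2** *and* **A 4**, *there is a constant $\gamma\ge2$ such that the following hold for $0<h\le r$.*

(i) $\|j_h\|_{L^q(\Omega)}\le Ch^s$. *In particular,* $\|j_h\|_{L^p(\Omega)}\le Ch^2$.

(ii) *If $\gamma h\le r$, then $j_{\gamma h}(x)\ge4j_h(x)$.*

(iii) *If $j_h(x)>0$ and $t\ge1$, then all windows of any size with $J(W)\le t\,j_h(x)$ lie in one ellipsoid of volume at most $Ct^ph^p$.*

**Remark 3.** Part (i) is the finite-bandwidth form of the heuristic in section 1. Its proof counts slopes, as in Aleksandrov's estimate for the Monge–Ampère measure. The auxiliary function $m+g$ in that proof is a relative of the floating functions of Li, Schütt and Werner (2019).

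All three parts use the following two facts. Let $A(W)$ be the value of $F$ at the uniform law on $W$.

*Convexity.* The function

$$A(z+HB)=\frac1{|B|}\int_Bm(z+Hu)\,du+2|z-x|-m(x)$$

is continuous and convex on the compact convex set of pairs $(z,H)$ with $z+HB\subset\Omega$, singular $H$ included. It vanishes at $(x,0)$, so

$$A\big(x+\lambda(W-x)\big)\le\lambda A(W),\qquad0<\lambda\le1. \tag{6}$$

*Recentring.* With $\Lambda$ as in **A 2**, put $\rho=2^{-p-1}\Lambda^{-2}$ and $K=\Lambda^2\rho^{-p}$. Every window $W=z+HB$ contains translates $W'$ and $W''$ of $\rho HB$ such that

$$A(W')\le KJ(W),\qquad J(W'')\le KA(W). \tag{7}$$

To see this, write $b(W)=E[X|X\in W]$. Given $X\in W$, the set $z+HB/2$ has probability at least $2\rho$. Hence $|H^{-1}(b(W)-z)|\le1-\rho$, and $W'=b(W)+\rho HB$ lies in $W$.

The continuous map $y\mapsto z+y-b(y+\rho HB)$ sends $z+\rho HB$ into itself. By Brouwer's theorem it has a fixed point $y$, and $W''=y+\rho HB\subset W$ satisfies $b(W'')=z$.

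In each inequality of (7), the two measures have the same mean, and the first is at most $K$ times the second. So (7) follows from (5).

Shrinking a window to size $h/\rho$ by (6) and then applying (7), we obtain

$$j_h(x)\le\frac{Kh}{\rho h'}A(W)\quad\text{for every window }W\text{ of size }h'\ge h/\rho. \tag{8}$$

**Proof of (i).** Since $j_h\le3D$, we may assume that $h$ is small. Applying (8) to $x_0+rB$ gives $j_h\le Ch$. By Hölder's inequality, it remains to prove $\int j_h^p\le Ch^{2p}$.

Let $v=C_0h^p\le|\Omega|$, with $C_0$ chosen below. Let $\mathcal M$ be the set of probability measures on $\Omega$ with density at most $1/v$. These densities form a convex, weakly compact subset of $L^2(\Omega)$. Put

$$g(x)=\min_{\mu\in\mathcal M}F(\mu),$$

which is a Lipschitz function of $x$.

*Step 1. We show that $j_h\le2Kg$.* Let $\mu$ attain the minimum, with mean $b$. Consider its zonoid region (Koshevoy and Mosler 1997),

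$$\Pi=\Big\{\int y\,\chi(y)\,d\mu(y):\ 0\le\chi\le2,\ \int\chi\,d\mu=1\Big\}\subset\Omega.$$

It is compact, convex and symmetric about $b$. By Jensen's inequality, $m-\ell_b\le2\int(m-\ell_b)\,d\mu$ on $\Pi$.

For $w\ne0$, let $e(y)=\mathrm{sign}(w\cdot(y-b))$. The choice $\chi=1+(e-\int e\,d\mu)/2$ gives

$$\max_{y\in\Pi}w\cdot(y-b)\ge\frac12\int|w\cdot(y-b)|\,d\mu(y)>0.$$

So $\Pi$ has interior points, and John's theorem gives a matrix $G$ with $b+GB\subset\Pi\subset b+\sqrt p\,GB$. Taking for $w$ the rows of $G^{-1}$, we find $\int|G^{-1}(y-b)|\,d\mu\le2p^{3/2}$.

By Markov's inequality, $b+4p^{3/2}GB$ has $\mu$-measure at least $1/2$, and hence volume at least $v/2$. For a large constant $C_0$, the window $b+GB$ therefore has size at least $h/\rho$. By (5), $A(b+GB)\le2g(x)$. Now apply (8).

*Step 2. We show that $\int g^p\le Cv^2$.* For a slope $\theta\in\mathbb R^p$, put

$$\varphi_\theta(y)=m(y)-m(x)-\theta\cdot(y-x),\qquad L(x,\theta)=|\{y\in\Omega:\varphi_\theta(y)\le0\}|.$$

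For fixed $\theta$, the set $\{x:L(x,\theta)\le v\}$ is a nested union of sublevel sets of $y\mapsto m(y)-\theta\cdot y$, each of volume at most $v$. Hence

$$|\{x\in\Omega:L(x,\theta)\le v\}|\le v. \tag{9}$$

Now fix $x$ with $g=g(x)>0$. We have $F(\mu)=\max_{|\theta|\le2}\int\varphi_\theta\,d\mu$. By the minimax theorem, there is $\theta$ with $|\theta|\le2$ such that $\int\varphi_\theta\,d\mu\ge g$ for all $\mu\in\mathcal M$. The convex set

$$Q=\{y\in\Omega:\varphi_\theta(y)\le g/2\}$$

has volume less than $v$, since otherwise the uniform law on $Q$ would belong to $\mathcal M$. As $\varphi_\theta$ is 3-Lipschitz and vanishes at $x$, the set $Q$ contains $x+\frac{g}{6D}(\Omega-x)$. It therefore contains a ball of radius $rg/(6D)$.

Consider

$$\Theta=\{\zeta:|\zeta\cdot(y-y')|\le g/4\ \text{ for all }y,y'\in Q\}.$$

The ball in $Q$ shows that $|\zeta|\le D/r$ on $\Theta$. By John's theorem, $Q$ lies in an ellipsoid $z+HB$ of volume at most $p^pv$. Then $\Theta\supset\{\zeta:|H^T\zeta|\le g/8\}$, so $|\Theta|\ge cg^p/v$.

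We claim that $\{y\in\Omega:\varphi_{\theta+\zeta}(y)\le0\}\subset Q$ for $\zeta\in\Theta$. Suppose that $y\notin Q$ and $\varphi_{\theta+\zeta}(y)\le0$. By convexity, $\varphi_{\theta+\zeta}\le0$ on the segment from $x$ to $y$. This segment contains a point $y'$ with $\varphi_\theta(y')=g/2$. Since $x,y'\in Q$, we have $\varphi_{\theta+\zeta}(y')\ge g/4$, a contradiction.

Consequently,

$$|\{\vartheta:|\vartheta|\le2+D/r,\ L(x,\vartheta)\le v\}|\ge c\,g^p(x)/v.$$

Integrating over $x$ and using Fubini's theorem and (9) gives $\int g^p\le Cv^2$. $\square$

**Proof of (ii).** Take $\gamma=4K^2/\rho^2$. If $W$ has size $\gamma h$, the window $W'$ in (7) has size $\rho\gamma h$. By (8),

$$j_h(x)\le\frac{K^2}{\rho^2\gamma}J(W)=\frac{J(W)}4. \qquad\square$$

**Proof of (iii).** Put $a=Ktj_h(x)$ and $\lambda=\min\{1,a/(3D)\}$. By (6), some ball of radius $\lambda r$ in $\Omega$ has $A\le a$. Among the windows with $A\le a$, choose one of largest size, say $W_1=z_1+H_1B$. By (8), its size is at most $K^2th/\rho$.

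Let $z+HB$ be any window with $A\le a$. Multiplying $H$ on the right by an orthogonal matrix, we may assume that $H_1^{-1}H$ is symmetric with eigenvalues $\lambda_i>0$. The midpoint of $(z_1,H_1)$ and $(z,H)$ also has $A\le a$. Maximality gives $\prod_i(1+\lambda_i)\le2^p$, and so

$$\|H_1^{-1}H\|\le2^p.$$

Applied to the ball, this gives $\|H_1^{-1}\|\le2^p/(\lambda r)$. Both $z$ and $z_1$ are within $a$ of $x$, so $|z-z_1|\le\min\{2a,D\}\le6D\lambda$. Hence $|H_1^{-1}(z-z_1)|\le C$, and every window with $A\le a$ lies in $z_1+CH_1B$.

Finally, if $J(W)\le tj_h(x)$, then $A(W')\le a$ by (7). The window $W$ lies in the dilate of $W'$ about its centre by the factor $2/\rho$. It thus lies in $z_1+CH_1B$ with a larger $C$. $\square$

## 3 Estimation with variance-stabilizing windows

Since $J\ge0$, every window overestimates $m(x)$, and the best shape is the one giving the smallest value. We minimize the empirical version of this value, correct the downward bias caused by the minimization, and then equalize the variance.

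Let $N=\lfloor n/2\rfloor$. Call $h$ *admissible* if $Nh^p\ge(\log n)^2$ and $h\le r/\gamma$. For such $h$, put

$$\tau=(Nh^p)^{-1/2},\qquad h_k=\gamma^kh,\quad k=0,\dots,\bar k,$$

where $\bar k$ is the largest index with $h_{\bar k}\le r$. Then $1\le\bar k\le C\log n$ and $\log n\le1/\tau$. Let $Y_i^\circ$ be $Y_i$ clipped to $[-\tau^{-1/2},\tau^{-1/2}]$.

Let $\mathcal W_k$ be a fixed countable dense family of windows of size $h_k$. Since $J$ is continuous in $(z,H)$, its infimum over $\mathcal W_k$ is $j_{h_k}(x)$.

**Stage 1. Selection of the shape.** From a sample of $N$ observations, compute

$$\widehat\Psi(W)=\frac{\sum_{X_i\in W}Y_i^\circ+2\big|\sum_{X_i\in W}(X_i-x)\big|}{\max\{\#\{i:X_i\in W\},\ N|W|/\Lambda\}},\qquad T_k(x)=\min_{W\in\mathcal W_k}\widehat\Psi(W).$$

The minimum is attained, because on $\mathcal W_k$ the value depends only on which observations fall in $W$. The second term in the numerator steers the centre of mass of the window towards $x$, in the spirit of Mammen and Marron (1997).

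**Stage 2. Correction for the minimization.** Put $S(x)=\Gamma(T_0(x),\dots,T_{\bar k}(x))$, where

$$\Gamma(t_0,\dots,t_{\bar k})=\max\Big\{t_0,\ \max_{0\le k<\bar k}\min\{t_k,\,2t_k-t_{k+1}\}\Big\}.$$

This stage exploits the geometric growth of the bias with the size, which Cai and Low (2015) used for univariate convex functions. The map $\Gamma$ is 3-Lipschitz in the maximum norm and commutes with the addition of a common constant.

**Stage 3. Equalization.** Pair observation $i$ with observation $N+i$. Each $\eta\in\{-1,1\}^N$ selects one member of every pair. Let $S^\eta$ and $T_k^\eta$ be computed from the selected half, and let $E_\eta$ and $\mathrm{Var}_\eta$ refer to uniform $\eta$ with the data fixed. Form the half-sample variance estimate (cf. McCarthy 1969) and its maximum,

$$V(x)=\tfrac14E_\eta\big[S^\eta(x)-S^{-\eta}(x)\big]^2,\qquad V^*=\max_{y\in\Omega}V(y).$$

Let $\bar S$ be the average of the values of $S$ on observations $1,\dots,N$ and on observations $N+1,\dots,2N$. Let $\xi$ be the sign of the first coordinate of $X_1-X_{N+1}$. The estimator is

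$$\widehat m_h(x)=\bar S(x)+\xi\sqrt{V^*-V(x)}. \tag{10}$$

Each $T_k$ is 2-Lipschitz in $x$ and bounded by $\tau^{-1/2}+2D$. Hence $\widehat m_h$ is bounded and continuous in $x$.

**Proposition 3.** *Let $n$ be sufficiently large and let $h$ be admissible.*

(i) *Under every law for which $X$ has a density, $\mathrm{Var}[\widehat m_h(x)]=E[V^*]$ for all $x\in\Omega$.*

(ii) *Under* **A 1–4**, $E[V^*]\le C\tau^2$.

(iii) *Under* **A 1–4**, $-C\tau\le E[\widehat m_h(x)]-m(x)\le j_h(x)+C\tau$ *for all $x\in\Omega$.*

**Remark 4.** Stage 3 only raises the variance to a common level. The substance is that this level is low. For $p\ge2$ and $h=n^{-1/(p+4)}$, it is $O(n^{-4/(p+4)})$ even at kinks and on the boundary. By contrast, Proposition 1(iii) with $q=\infty$ shows that the worst pointwise MSE of any estimator is at least of order $n^{-2/(p+2)}$.

**Proof of (i).** For each $\eta$, the statistics $S^\eta$ and $S^{-\eta}$ are independent copies of $S$. Hence

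$$E[V(x)]=\tfrac12\mathrm{Var}[S(x)]=\mathrm{Var}[\bar S(x)].$$

Exchanging the two halves of the sample preserves its law, leaves $\bar S$ and $V$ unchanged, and reverses $\xi$. The second term of (10) thus has mean zero and is uncorrelated with the first. Since $\xi^2=1$ almost surely,

$$\mathrm{Var}[\widehat m_h(x)]=E[V(x)]+E[V^*-V(x)]=E[V^*].$$

We also obtain $E[\widehat m_h(x)]=E[S(x)]$. $\square$

**Proof of (ii).** Let $\mathcal E$ be the event that

$$\sum_{i\le2N}\big(1+(Y_i^\circ)^2\big)1_W(X_i)\le CNh_k^p\quad\text{for all }k\text{ and all }W\in\mathcal W_k. \tag{11}$$

It does not depend on $x$. By the Lemma in Appendix 2, $P(\mathcal E^c)\le Ce^{-1/\tau}\log n$.

Work on $\mathcal E$. Fix $x$, $k$ and $\eta$, and let $W$ attain $T_k^\eta(x)$. Let $\Sigma$ be the sum of the vectors $(Y_i^\circ,X_i-x)$ over the selected observations in $W$. Let $d\ge cNh_k^p$ be the denominator of $\widehat\Psi(W)$. Then $\widehat\Psi(W)$ is a 3-Lipschitz function of $\Sigma/d$, and $|\Sigma/d|\le C$ by (11).

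Let $\eta^{(i)}$ be $\eta$ with its $i$-th sign reversed, and let $\Sigma',d'$ be the corresponding quantities for the same $W$. We have

$$\frac{\Sigma'}{d'}-\frac\Sigma d=\frac{\Sigma'-\Sigma}{d'}+\frac\Sigma d\cdot\frac{d-d'}{d'}.$$

The window $W$ remains a candidate for $\eta^{(i)}$. Therefore, with $a_i=(1+|Y_i^\circ|)1_W(X_i)$,

$$\big(T_k^{\eta^{(i)}}-T_k^\eta\big)_+\le C\,\frac{a_i+a_{N+i}}{Nh_k^p}.$$

The Efron–Stein inequality and (11) now give

$$\mathrm{Var}_\eta[T_k^\eta]\le\frac12E_\eta\sum_{i=1}^N\big(T_k^{\eta^{(i)}}-T_k^\eta\big)_+^2\le\frac{C}{Nh_k^p}=C\tau^2\gamma^{-kp}.$$

Off $\mathcal E$, the sum of these variances over $k$ is at most $C\tau^{-1}\log n$. Since $\tau^{-1}(\log n)^2e^{-1/\tau}\le\tau^{-3}e^{-1/\tau}\le C\tau^2$, we conclude that

$$E\Big[\sup_{x\in\Omega}\sum_k\mathrm{Var}_\eta[T_k^\eta(x)]\Big]\le C\tau^2. \tag{12}$$

Finally, $V(x)\le\mathrm{Var}_\eta[S^\eta(x)]\le9\sum_k\mathrm{Var}_\eta[T_k^\eta(x)]$, because $\Gamma$ is 3-Lipschitz. $\square$

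**Proof of (iii).** Fix $x$, and write $t_k=E[T_k(x)]-m(x)$ and $J_k=j_{h_k}(x)$. We have

$$\mathrm{Var}[T_k]=\tfrac12E\,E_\eta[T_k^\eta-T_k^{-\eta}]^2\le2E\,\mathrm{Var}_\eta[T_k^\eta].$$

So (12) gives

$$|E[S(x)]-m(x)-\Gamma(t_0,\dots,t_{\bar k})|\le3\Big(\sum_k\mathrm{Var}[T_k]\Big)^{1/2}\le C\tau.$$

It suffices to prove $-C\tau\le\Gamma(t_0,\dots,t_{\bar k})\le J_0+C\tau$.

*Step 1. Upper bounds on $t_k$.* Put $\varepsilon(W)=\widehat\Psi(W)-m(x)-J(W)$. The Lemma with $Q=W$ gives $E|\varepsilon(W)|\le C\tau$ for each $W\in\mathcal W_k$. Hence

$$t_k\le J_k+C\tau\quad\text{for all }k. \tag{13}$$

*Step 2. Lower bounds on $t_k$.* Let $k^*$ be the first index with $J_{k^*}\ge\tau$, and put $k^*=\bar k+1$ if there is none. We claim that

$$t_k\ge J_k/2-C\tau\quad\text{for }\max\{0,k^*-2\}\le k\le\bar k. \tag{14}$$

For such $k$ and any integer $l\ge0$, the windows with $J(W)\le2^l\tau$ lie in a nonrandom set of volume at most $C2^{lp}h_k^p$. If $k^*\le\bar k$, this follows from Proposition 2(iii) at size $h_{k^*}\le\gamma^2h_k$. Otherwise $h_k\ge r/\gamma^2$, and $\Omega$ itself will do.

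Let $\varepsilon_l$ be the supremum of $|\varepsilon(W)|$ over those of these windows that belong to $\mathcal W_k$, or zero if there are none. The Lemma gives $E[\varepsilon_l^2]\le C\tau^2(l+1)^2$. If $l\ge1$ and $2^{l-1}\tau<J(W)\le2^l\tau$, then

$$|\varepsilon(W)|-J(W)/2\le\varepsilon_l-2^{l-2}\tau\le\frac{\varepsilon_l^2}{2^l\tau}.$$

Therefore

$$T_k(x)-m(x)\ge\frac{J_k}2-\varepsilon_0-\sum_{l\ge1}\frac{\varepsilon_l^2}{2^l\tau}.$$

Taking expectations proves (14).

*Step 3. Bounds on $\Gamma$.* By (13), $t_0\le J_0+C\tau$, and $t_k\le C\tau$ for $k<k^*$. For $k^*\le k<\bar k$, inequalities (13) and (14) and Proposition 2(ii) give

$$2t_k-t_{k+1}\le2J_k-J_{k+1}/2+C\tau\le C\tau.$$

Thus $\Gamma\le J_0+C\tau$.

If $k^*\le2$, then $\Gamma\ge t_0\ge-C\tau$ by (14). Otherwise take $k=k^*-2<\bar k$. Then $t_k\ge-C\tau$ by (14) and $t_{k+1}\le C\tau$ by (13). Hence $\Gamma\ge\min\{t_k,2t_k-t_{k+1}\}\ge-C\tau$. $\square$

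We can now finish the proof of the main result.

**Proof of Proposition 1(i).** Propositions 2(i) and 3 give

$$\sup_{\mathcal P}\mathcal R_q(\widehat m_h)\le C\big(h^s+(nh^p)^{-1/2}\big).$$

Take $h=n^{-1/(2s+p)}$, which is admissible for large $n$. The variance is constant by Proposition 3(i). $\square$

**Proof of the upper bound in Proposition 1(iii).** Put $\nu=N/(\log n)^2$. For each admissible dyadic $h$, let $T^{(h)}$ denote the corresponding $T_0$. Fix $x$. Apply the Lemma with $Q=\Omega$ and $t=3\log n$, and take a union bound over $h$. For a suitable constant $C_1$, with probability at least $1-Cn^{-2}$,

$$|T^{(h)}(x)-m(x)-j_h(x)|\le C_1(\nu h^p)^{-1/2}\quad\text{for all these }h.$$

Clip $\min_h\{T^{(h)}(x)+C_1(\nu h^p)^{-1/2}\}$ to $[-1,1]$. Since $j_h\ge0$, the root mean squared error of this estimator at $x$ is at most $u(x)+C/n$, where

$$u(x)=\min_h\{j_h(x)+2C_1(\nu h^p)^{-1/2}\}.$$

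Let $y_0=\nu^{-2/(p+4)}$ and $y_1=\nu^{-1/(p+2)}$. Taking $h\asymp y_1$ and using $j_h\le Ch$ gives $u\le Cy_1$. This settles $q=\infty$.

For $y\in[y_0,y_1]$, choose $h$ with $\nu h^py^2\asymp1$. It is admissible for large $n$, and Proposition 2(i) gives

$$|\{u>Cy\}|\le|\{j_h>y\}|\le Ch^{2p}y^{-p}\le C\nu^{-2}y^{-p-4}.$$

Hence

$$\int_\Omega u^q\le Cy_0^q+C\nu^{-2}\int_{y_0}^{y_1}y^{q-p-5}\,dy.$$

This is at most $C\nu^{-\alpha q}$, with an extra factor $\log n$ when $q=p+4$. In every case, $\|u\|_q\le Cn^{-\alpha}\log n$. $\square$

## 4 Discussion

Proposition 1 shows how far adapting the shape of a window can replace adapting its volume. An unconstrained estimator can use small windows near a kink, at the expense of a large variance on a small set. A stabilized estimator cannot. Proposition 2(i) says that a change of shape is a complete substitute in $L^q$ for $q\le p$. The cone in (4) shows that no estimator has such a substitute for $p<q<\infty$.

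Rotation of the window matters. Consider a ridge $m(y)=a|y_1+\dots+y_p-t|$ whose kink crosses the interior of $\Omega$. A positive diagonal matrix $H$ with determinant $h^p$ has an entry of at least $h$. The average of $m$ over $x+HB$ then exceeds $m(x)$ by at least $ch$ throughout a slab of width $ch$. The integrated squared bias is at least $ch^3$, however the diagonal entries are chosen. Full matrices give $Ch^4$ for $p\ge2$.

Nishida and Kanazawa (2011) were also concerned with the discontinuities of MSE minimizing estimators where the curvature vanishes. The estimator (10) is continuous for every sample, and it estimates no derivative, density or variance function. Its common variance has the unbiased estimate $V^*$.

The upper bounds extend to bounded Lipschitz $m$ for which $m+\lambda|\cdot|^2$ is convex, provided that $\lambda$ and the bounds are known. One adds $\lambda|X_i|^2$ to the responses, rescales, and reverses both operations on the estimate. This covers functions with known bounds on their derivatives up to order two, including those with saddle points.

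Our results concern rates, and we have not optimized constants. Stage 3 averages over $2^N$ half-samples, so we make no claim of computational efficiency. We do not know whether the same threshold holds for differences of convex functions, where the bias of a window has no fixed sign.

## Appendix 1

**Set of assumptions.** A constant $\Lambda\ge1$ is fixed, large enough for the model to be nonempty.

**A 1** The pairs $(X_i,Y_i)$ are i.i.d., and $X_i\in\Omega$, where $\Omega\subset\mathbb R^p$ is a known compact convex set with nonempty interior.

**A 2** The density of $X$ satisfies $1/\Lambda\le f\le\Lambda$ on $\Omega$.

**A 3** $E[U|X]=0$ and $E[|U|^3|X]\le\Lambda$.

**A 4** $m$ is convex and 1-Lipschitz on $\Omega$, and $|m|\le1$.

**G** The density $f$ and the function $\sigma$ are fixed and compatible with **A 2–3**, with $\inf\sigma\ge\sigma_0>0$. The errors satisfy $U|X\sim N(0,\sigma^2(X))$, and $m$ ranges over $\mathcal C$. In the lower bounds, the estimator may know $f$ and $\sigma$.

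## Appendix 2

We use the notation of section 3.

**Lemma.** *Assume* **A 1–4** *and let $h$ be admissible.*

(i) *Fix $x$, $k$, a Borel set $Q\subset\Omega$ and $t\ge1$. With probability at least $1-Ce^{-t}$,*

$$\sup_{W\in\mathcal W_k,\ W\subset Q}|\widehat\Psi(W)-m(x)-J(W)|\le C\tau\big[t+\log(2+|Q|/h_k^p)\big].$$

(ii) *The event* (11) *has probability at least $1-Ce^{-1/\tau}\log n$.*

We rely on the following standard inequality. Let $g=g(X,Y)$ satisfy $|g|\le b$. Let $W$ range over a countable family of ellipsoids in $Q$ with $E[g^21_W(X)]\le v$, and put $\lambda=\log(2+E[g^21_Q(X)]/v)$. For $t\ge1$, with probability at least $1-e^{-t}$,

$$\sup_W\Big|\sum_{i=1}^Ng(X_i,Y_i)1_W(X_i)-NE[g1_W(X)]\Big|\le C_p\Big[\sqrt{Nv(t+\lambda)}+b(t+\lambda)\Big]. \tag{15}$$

Ellipsoids form a VC class, so the expectation of the supremum is bounded by Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), with envelope $|g|1_Q$. The concentration inequality of Bousquet (2002) then gives (15).

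**Proof of (i).** Apply (15) with $g$ equal to $1$, to $Y^\circ$ and to each coordinate of $X-x$. We may take $b=C\tau^{-1/2}$ and $v=Ch_k^p$, and we have $E[g^21_Q]\le C|Q|$. Since $Nh_k^p\ge\tau^{-2}$, each supremum divided by $Nh_k^p$ is at most

$$\delta=C\tau\big[t+\log(2+|Q|/h_k^p)\big].$$

Let $\Sigma$ and $d$ be as in the proof of Proposition 3(ii). Put $\pi=P(X\in W)$ and $\bar z=E[(Y^\circ,X-x)\,|\,X\in W]$, so that $|\bar z|\le C$. Since $N\pi\ge N|W|/\Lambda$, we have $|d-N\pi|\le|\#\{i:X_i\in W\}-N\pi|$. Hence

$$\Big|\frac\Sigma d-\bar z\Big|\le\frac{|\Sigma-N\pi\bar z|+|\bar z|\,|N\pi-d|}{d}\le C\delta.$$

Finally, $|Y-Y^\circ|\le\tau|Y|^3$, so the first coordinate of $\bar z$ differs from $E[m(X)|X\in W]$ by at most $C\tau$. $\square$

**Proof of (ii).** Take $g=1+(Y^\circ)^2$ and $Q=\Omega$, with $b=2/\tau$, $v=Ch_k^p/\tau$ and $t=1/\tau$. Then $\lambda\le C\log n\le C/\tau$. The right side of (15) is at most

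$$C\big[\tau^{-1}(Nh_k^p)^{1/2}+\tau^{-2}\big]\le CNh_k^p,$$

and $NE[g1_W]\le CNh_k^p$ as well. A union bound over $k$ and the two halves of the sample completes the proof. $\square$
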